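# Decision DNNF are polynomial for bounded clique-width but not for bounded MIM-width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that some CNF-formulas of size $N$ and incidence MIM-width at most $4$ require unrestricted decision DNNF of size $N^{\Omega(\log N/\log\log N)}$, and that size $N^{O(\log N)}$ suffices for every fixed MIM-width. In contrast, exhaustive DPLL with a suitable branching rule compiles every formula of incidence clique-width $k$ in time $N^{O(k)}$. Structured decision DNNF and OBDD with decomposable AND-nodes cannot do this: both need size $2^{\Omega(\sqrt N)}$ on some formulas of bounded clique-width.

## 1 Introduction

Most exact solvers for #SAT, the problem of counting the models of a CNF-formula, implement *exhaustive DPLL*. They branch on a variable, solve the connected components of the remaining formula separately, and cache the components they have solved. Huang and Darwiche [10] noticed that the trace of such a run is a circuit equivalent to the input, called a decision DNNF (decDNNF). A lower bound on the size of these circuits therefore applies to every branching heuristic and every caching policy.

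The theory of #SAT has mostly followed another route, dynamic programming along a decomposition of the incidence graph. This gives polynomial time algorithms for increasingly general classes: bounded treewidth [19], bounded modular treewidth [14], bounded clique-width [20] and, when a decomposition is given, bounded MIM-width [18]. These algorithms also construct circuits. A formula of size $N$ and MIM-width $k$ has a structured deterministic DNNF of size $N^{O(k)}$ [3]. However, these circuits branch on which clauses are satisfied by a set of variables, whereas DPLL can only branch on the value of one variable.

Calì, Capelli and Razgon [6] asked how exhaustive DPLL behaves on these tractable classes. Polynomial size decDNNF are known for bounded treewidth and for $\beta$-acyclic formulas [8], and the size is FPT in the primal treewidth [13]. For incidence treewidth $k$, an $N^{\Omega(k)}$ lower bound is proved in [6] for two restrictions of decDNNF, namely structured decDNNF and $\wedge_d$-OBDD. Further results on restrictions appear in [7, 16]. Mengel [11] proved an $N^{\Omega(k)}$ lower bound for all DNNF at clique-width $k$. These width-based bounds are polynomial when the width is fixed, while the exponential bounds of Beame et al. [1] concern lineages of database queries and not classes of bounded width. For bounded clique-width and bounded MIM-width, we know of no previous superpolynomial lower bound, and no previous subexponential upper bound, on the size of decDNNF.

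We answer the question for both classes, and the answers differ. Our main result is that, for every $k\ge4$, some formulas of MIM-width at most $k$ need decDNNF of size $N^{\Omega(k\log N/\log\log N)}$. A superpolynomial bound already holds at MIM-width $3$. Thus no implementation of exhaustive DPLL runs in polynomial time on these classes. We also prove an $N^{O(k^2\log N)}$ upper bound, so for fixed $k\ge4$ the exponent is determined up to a factor $O(\log\log N)$. On the other hand, a simple branching rule makes exhaustive DPLL run in time $N^{O(k)}$ on formulas of rank-width $k$, and hence on formulas of clique-width $k$. By [11], this exponent is optimal up to a constant factor. Finally, both restrictions studied in [6] need size $2^{\Omega(\sqrt N)}$ at rank-width $3$. This includes OBDD, for which bounded clique-width is one of the cases left open by Bova and Slivovsky [5].

The main lower bound starts from an idea of [6]: a long clause prevents a circuit from using its $\wedge$-nodes. An unrestricted decDNNF escapes this by testing the variables of the clause until one of them satisfies it. We therefore use families of long clauses that survive many such successful tests, although they contain no large induced matching. Each successful test then forces the circuit to remember $\Omega(\log N)$ more bits. For this last step we combine binary trees, as used by Razgon [15], with Mengel's encoding of large domains by blocks of variables [11].

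Section 2 fixes the notation. The lower bound for MIM-width is proved in Section 3, the two upper bounds in Section 4, and the lower bound for the restricted models in Section 5.

## 2 Preliminaries

### 2.1 Boolean functions

**Assignments and CNF-formulas.** For a Boolean function $f$ and a partial assignment $\tau$, we write $f[\tau]$ for the induced function of the unassigned variables. A *model* is a satisfying assignment of all the variables. The *size* $\|F\|$ of a CNF-formula $F$ is its number of literal occurrences. A clause contains each variable at most once. Input formulas have no empty clause and have size at least $2$.

The formula $F[\tau]$ is obtained by deleting the satisfied clauses and the false literals. Its clauses keep the names they have in $F$, and $\mathrm{var}(C)$ always denotes the variables of $C$ in $F$. A CNF-formula is *monotone* if it has no negative literal. The *minimal clauses* of a monotone function are the inclusion-minimal clauses of any monotone CNF-formula computing it.

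**Indecomposable functions.** A function $g$ *decomposes* along a partition $(A_1,A_2)$ of its variables into two non-empty sets if $g=g_1\wedge g_2$, where $g_i$ is a function on $A_i$. It is *indecomposable* if it is not constant and decomposes along no such partition. An indecomposable function depends on all its variables.

**Lemma 1.**

1. *Suppose that $\eta$ falsifies $g$, and that each of $A_1,A_2$ contains a variable whose flip turns $\eta$ into a model. Then $g$ does not decompose along $(A_1,A_2)$.*
2. *A monotone function decomposes along $(A_1,A_2)$ if and only if none of its minimal clauses meets both parts.*

*Proof.* Suppose $g=g_1\wedge g_2$. If $\eta$ falsifies $g_1$, it still does after a flip in $A_2$, and symmetrically for $g_2$. This proves the first item. If a minimal clause $E$ meets both parts, apply the first item to the assignment that is $0$ exactly on $E$. If none does, group the minimal clauses according to their part. ∎

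### 2.2 Graphs

The *incidence graph* of $F$ joins each clause to its variables. All widths of formulas refer to this graph. A *branch decomposition* is a rooted binary tree $T$ whose leaves are the vertices of the graph. We write $V_t$ for the set of leaves below a node $t$.

The *cut* of a vertex set $R$ is the bipartite graph formed by the edges between $R$ and its complement. Let $\mathrm{mim}(R)$ be the size of a largest induced matching of the cut. Let $\mathrm{rk}(R)$ be the rank over $\mathbb F_2$ of the adjacency matrix between $R$ and its complement. Clearly $\mathrm{mim}(R)\le\mathrm{rk}(R)$.

The *MIM-width* of $T$ is $\max_t\mathrm{mim}(V_t)$, and its *rank-width* is $\max_t\mathrm{rk}(V_t)$. The corresponding widths of the graph are the minima over all $T$. We use two results of Oum and Seymour [12]:

- a graph of rank-width $k$ has clique-width between $k$ and $2^{k+1}-1$;
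- a decomposition of such a graph with rank-width at most $3k+1$ can be found in time $2^{O(k)}$ times a polynomial.

The following observation is standard (see [18]).

**Lemma 2.** *Let $\mathrm{mim}(R)\le k$. Let $\mathcal L$ be a set of clauses on one side of the cut of $R$, and $W$ a set of variables on the other side. If every variable of $W$ occurs in a clause of $\mathcal L$, then at most $k$ clauses of $\mathcal L$ suffice for this. If every clause of $\mathcal L$ has a variable in $W$, then at most $k$ variables of $W$ suffice for this.*

*Proof.* Each member of an inclusion-minimal sufficient subset covers an element that no other member covers. These pairs form an induced matching. ∎

### 2.3 Decision DNNF

**Decision DNNF.** A decDNNF $Z$ is a rooted DAG whose sinks are labelled $0$ or $1$. Every other node is either a *decision node*, which tests a variable and has a $0$-edge and a $1$-edge, or an $\wedge$-node with two successors. We write $Z_\alpha$ for the subcircuit rooted at $\alpha$ and for the function it computes, and $\mathrm{var}(Z_\alpha)$ for the variables it tests. Two conditions are required:

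- no variable is tested twice on a directed path;
- the two subcircuits below an $\wedge$-node have no variable in common.

The size of $Z$ is its number of nodes. Allowing $\wedge$-nodes of larger fan-in changes the size only polynomially.

**Restricted decDNNF.** We use the definitions of [6]. An $\wedge_d$*-OBDD* is a decDNNF in which all paths test the variables according to one linear order. A *vtree* is a rooted binary tree whose leaves are the variables. A vtree node *separates* two sets if they are contained in its two different subtrees. A decDNNF is *structured* if there is a vtree such that:

- for every $\wedge$-node, some vtree node separates the variables of its two subcircuits;
- for every node $\alpha$ testing a variable $x$, some vtree node separates $\{x\}$ from $\mathrm{var}(Z_\alpha)\setminus\{x\}$.

**Exhaustive DPLL.** The algorithm returns a sink if its input has no clause or has an empty clause. Otherwise it returns the conjunction of circuits for the connected components. For a component $G$ that is not yet in the cache, it selects a variable $x$ of $G$, calls itself on $G[x\mapsto0]$ and $G[x\mapsto1]$, and caches the resulting decision node. With a polynomial time selection rule, both the running time and the output size are at most $\|F\|^{O(1)}$ times the number of cached components.

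## 3 Lower bound for decDNNF

Our main theorem is the following.

**Theorem 3.** *For every $k\ge4$, there is an infinite family of CNF-formulas $F$ of MIM-width at most $k$ such that every decDNNF computing $F$ has size $N^{\Omega(k\log N/\log\log N)}$, where $N=\|F\|$. There is also an infinite family of MIM-width at most $3$ that requires size $N^{\Omega(\log\log N)}$.*

Section 3.1 explains how to follow an indecomposable subfunction through a circuit. Section 3.2 reduces the theorem to the construction of certain monotone formulas, which is carried out in Section 3.3.

### 3.1 Properties of decDNNF

Let $Z$ compute a function $f$ on variables $X$, and let $\pi$ be a path from the root to a node $\alpha$. The decision edges of $\pi$ define a partial assignment $\rho_\pi$. Each time $\pi$ leaves an $\wedge$-node, it leaves one subcircuit aside. Let $h_\pi$ be the conjunction of these subcircuits, and call their variables the *side variables* of $\pi$. An assignment *reaches* $\alpha$ if it extends $\rho_\pi$ for some path $\pi$ to $\alpha$.

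The next lemma is the usual rectangle property [4, 6].

**Lemma 4.** *The domain of $\rho_\pi$, the set of side variables of $\pi$ and $\mathrm{var}(Z_\alpha)$ are pairwise disjoint, and $f[\rho_\pi]=Z_\alpha\wedge h_\pi$. If two models $\sigma,\sigma'$ reach $\alpha$, then the assignment equal to $\sigma$ on $\mathrm{var}(Z_\alpha)$ and to $\sigma'$ elsewhere is a model.*

*Proof.* The first statement follows by induction on the length of $\pi$, from the two conditions defining a decDNNF. For the second, let $\sigma'$ extend $\rho_{\pi'}$, where $\pi'$ ends in $\alpha$. By the first statement, $\sigma$ satisfies $Z_\alpha$ and $\sigma'$ satisfies $h_{\pi'}$. The combined assignment extends $\rho_{\pi'}$ and satisfies both. ∎

A *position* is a triple $(\pi,\sigma,A)$, where $\pi$ is a path from the root, $A\subseteq X$ and $\sigma\in\{0,1\}^{X\setminus A}$, such that:

- $\sigma$ extends $\rho_\pi$,
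- no side variable of $\pi$ is in $A$, and
- $f[\sigma]$ is indecomposable.

**Lemma 5.** *Let $(\pi,\sigma,A)$ be a position, with $\pi$ ending in $\alpha$. Then $Z_\alpha[\sigma]=f[\sigma]$ and $A\subseteq\mathrm{var}(Z_\alpha)$. Moreover, $\pi$ extends to a path $\pi'$ such that $(\pi',\sigma,A)$ is a position and the last node of $\pi'$ tests a variable of $A$.*

*Proof.* We have $f[\sigma]=Z_\alpha[\sigma]\wedge h_\pi[\sigma]$. The second factor is constant, and it equals $1$ because $f[\sigma]$ is not constant. Since $f[\sigma]$ depends on all of $A$, the first statement follows. In particular, $\alpha$ is not a sink.

If $\alpha$ tests a variable outside $A$, follow the edge given by $\sigma$. If $\alpha$ is an $\wedge$-node, then one of its subcircuits has no variable of $A$, since $Z_\alpha[\sigma]$ is indecomposable. Move to the other subcircuit. In both cases we obtain a position again. As $Z$ is acyclic, we eventually reach a node testing a variable of $A$. ∎

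### 3.2 Generic instances

A monotone function $g$ is *$0$-robust* if it is indecomposable. For $r\ge1$, it is *$r$-robust* if it is indecomposable and, for each of its variables $p$, there is a partial assignment $\kappa$ with $\kappa(p)=1$ such that $g[\kappa]$ is $(r-1)$-robust.

For a monotone CNF-formula $H$, let $\mu(H)$ be the largest $m$ for which there are variables $p_1,\dots,p_m$ and clauses $E_1,\dots,E_m$ with $p_i\in E_j$ if and only if $i=j$.

Let $H$ be a monotone CNF-formula on variables $P$, and let $r,\ell\ge1$. Let $\Delta$ be the complete binary tree of height $2r$. The formula $F(H,r,\ell)$ has the following variables:

- a vector $z_t=(z_{t,1},\dots,z_{t,\ell})$ for every node $t$ of $\Delta$;
- a vector $y_e=(y_{e,1},\dots,y_{e,\ell})$ for every edge $e$ of $\Delta$;
- a *selector* $s_{v,p,a}$ for every leaf $v$ of $\Delta$, every $p\in P$ and every $a\in\{0,1\}^\ell$.

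It expresses the following constraints:

1. $y_e=z_t\oplus z_{t'}$, for every edge $e=\{t,t'\}$;
2. $s_{v,p,a}\rightarrow(z_v=a)$, for every selector;
3. the *long clause* $\bigvee_v\bigvee_{p\in E}\bigvee_a s_{v,p,a}$, for every clause $E$ of $H$.

A constraint of the first kind has $3\ell$ variables, and one of the second kind has $\ell+1$. We encode each of them with one clause per violating assignment, and each such clause contains all the variables of the constraint. The size $N$ of the formula satisfies
$$\ell\le\log N\le O(r+\ell+\log\|H\|).\tag{1}$$

**Lemma 6.** *The MIM-width of $F(H,r,\ell)$ is at most $\mu(H)+1$.*

*Proof.* First ignore the long clauses. Partition the other vertices into *blocks*: each vector $z_t$, each vector $y_e$, each single selector, and the set of clauses encoding each constraint. The vertices of a block have the same neighbours, and adjacency between blocks forms a tree. Root this tree.

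For a block $B$, we build a decomposition of $B$ and its descendants recursively. Start from any binary tree on $B$, and attach the decompositions of the children of $B$ one at a time, each under a new root. Every set $V_t$ created at this step is either a subset of $B$, or $B$ together with the whole subtrees of some children. In both cases, only vertices of $B$ have neighbours outside $V_t$. They all have the same neighbours, so an induced matching of the cut has at most one edge.

Now take any binary tree on the long clauses, and join it to this decomposition under a new root. In each cut, all crossing edges incident with long clauses have their clause on the same side. Whether $s_{v,p,a}$ occurs in a long clause depends only on $p$. An induced matching therefore has at most $\mu(H)$ such edges, and at most one other edge. ∎

**Theorem 7.** *If $H$ is $r$-robust, then every decDNNF computing $F=F(H,r,\ell)$ has size at least $2^{r\ell}$.*

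*Proof.* Let $Z$ compute $F$. To every map $\zeta$ from the nodes of $\Delta$ to $\{0,1\}^\ell$, we associate a node of $Z$ that determines $r\ell$ bits of $\zeta$.

Fix $\zeta$ and write $s_{v,p}$ for $s_{v,p,\zeta(v)}$. Let $\sigma_\zeta$ set each $z_t$ to $\zeta(t)$, each $y_e$ to the value required by its constraint, and each selector $s_{v,p,a}$ with $a\ne\zeta(v)$ to $0$. It satisfies all the constraints of the first two kinds.

For a monotone function $g$ on $Y\subseteq P$ and a non-empty set $U$ of leaves, let $g^U$ be obtained from $g$ by substituting $\bigvee_{v\in U}s_{v,p}$ for each $p\in Y$. Then $F[\sigma_\zeta]=H^U$, where $U$ is the set of all leaves.

If $g$ is indecomposable, so is $g^U$. Indeed, the minimal clauses of $g^U$ are the sets $\{s_{v,p}:v\in U,\ p\in E\}$, where $E$ is a minimal clause of $g$. If a partition separates two selectors with the same $p$, then any minimal clause of $g$ containing $p$ gives a clause meeting both parts. Any other partition comes from a partition of $Y$, and Lemma 1 applies to $g$.

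*Construction of the node.* For $j=0,\dots,r$, we construct a position $(\pi,\sigma,A)$, nodes $u_0,\dots,u_j$ of $\Delta$ and paths $Q_0,\dots,Q_j$ of $\Delta$ with the following properties.

- **(a)** The subtrees rooted at $u_0,\dots,u_j$ are pairwise disjoint and have height at least $2(r-j)$. We denote the set of their leaves by $U$.
- **(b)** The assignment $\sigma$ extends $\sigma_\zeta$. For some $(r-j)$-robust function $g$ on a set $Y\subseteq P$, we have $A=\{s_{v,p}:v\in U,\ p\in Y\}$ and $F[\sigma]=g^U$.
- **(c)** The paths $Q_i$ are pairwise vertex-disjoint. The path $Q_i$ ends in $u_i$ and has no other node in the subtrees of (a). For $i\ge1$, it starts at a leaf $v_i$ that has a selector set to $1$ by $\rho_\pi$.

For $j=0$, let $\pi$ consist of the root of $Z$, let $\sigma=\sigma_\zeta$, and let $Q_0$ consist of the root $u_0$ of $\Delta$.

Now let $j<r$. By Lemma 5, we can extend $\pi$ to a node testing some $s_{v,p}\in A$. The leaf $v$ is below some $u_i$, which has height at least $2$. Let $t$ be the child of $u_i$ above $v$, and let $u_i'$ be the other child. Let $u_{j+1}$ be the child of $t$ whose subtree does not contain $v$.

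Extend $Q_i$ by one edge to $u'_i$, which replaces $u_i$. Let $Q_{j+1}$ go from $v$ up to $t$, and then down to $u_{j+1}$. The paths remain disjoint, and (a) holds with a new set of leaves $U'\subseteq U$.

Choose $\kappa$ with $\kappa(p)=1$ such that $g[\kappa]$ is $(r-j-1)$-robust, and let $Y'$ be the set of variables of $g[\kappa]$. Extend $\sigma$ by setting
$$s_{w,q}\mapsto\kappa(q)\quad(w\in U,\ q\in Y\setminus Y'),\qquad s_{w,q}\mapsto0\quad(w\in U\setminus U',\ q\in Y').$$
The restricted function is now $g[\kappa]^{U'}$, which is indecomposable. Since $s_{v,p}$ has received the value $1$, we extend $\pi$ by the $1$-edge. This adds no side variable, so we obtain a position satisfying (b) and (c).

When $j=r$, let $\alpha=\alpha_\zeta$ be the last node of $\pi$, and put $X_\alpha=\mathrm{var}(Z_\alpha)$. Extend $\sigma$ to $\sigma^*$ by setting all of $A$ to $1$. As $g^U$ is monotone and not constant, $\sigma^*$ is a model, and it reaches $\alpha$.

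For $1\le i\le r$, extend $Q_i$ downwards from $u_i$ to a leaf $w_i$. These $r$ paths are still disjoint. By (c) and Lemma 4, $\sigma^*$ makes true a selector of $v_i$ that is outside $X_\alpha$. By (b) and Lemma 5, it makes true a selector of $w_i$ that is inside $X_\alpha$.

*What the node remembers.* Call a variable *frozen* if it has the same value in all the models reaching $\alpha$. We claim that for all $1\le i\le r$ and $1\le b\le\ell$, there is a node $t$ on $Q_i$ such that $z_{t,b}$ is frozen. Let $\sigma'$ be any model reaching $\alpha$. We combine it with $\sigma^*$ by Lemma 4.

- Suppose $z_{v_i,b}\in X_\alpha$. Take $\sigma'$ on $X_\alpha$ and $\sigma^*$ elsewhere. The true selector of $v_i$ forces $\sigma'(z_{v_i,b})=\sigma^*(z_{v_i,b})$.
- Suppose $z_{w_i,b}\notin X_\alpha$. Take $\sigma^*$ on $X_\alpha$ and $\sigma'$ elsewhere. The true selector of $w_i$ forces $\sigma'(z_{w_i,b})=\sigma^*(z_{w_i,b})$.
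- Otherwise, $Q_i$ has an edge $e=\{t,t'\}$ such that exactly one of $z_{t,b},z_{t',b}$ is in $X_\alpha$. Name its ends so that $z_{t',b}$ and $y_{e,b}$ are on the same side of the partition defined by $X_\alpha$. Take $\sigma^*$ on that side and $\sigma'$ on the other. The constraint of $e$ forces $\sigma'(z_{t,b})=\sigma^*(z_{t,b})$.

In each case the variable does not depend on $\sigma'$, so the claim holds.

Since the paths are disjoint, at least $r\ell$ of the $z$-variables are frozen. The frozen variables and their values depend only on $\alpha$, and these values agree with $\zeta$. Hence each node of $Z$ equals $\alpha_\zeta$ for at most a fraction $2^{-r\ell}$ of all maps $\zeta$. ∎

### 3.3 Instances of small MIM-width

We now need small $r$-robust formulas $H$ with $\mu(H)$ bounded independently of $r$. Robustness is close to the mistake bound of self-directed learning, which Ben-David and Eiron [2] showed not to be bounded in terms of the VC-dimension. We give a direct construction.

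It is convenient to describe $H$ by the family $\mathcal K$ of the complements of its clauses in $P$. A *co-matching* consists of variables $p_1,\dots,p_m$ and sets $K_1,\dots,K_m\in\mathcal K$ such that $p_i\in K_j$ if and only if $i\ne j$. Thus $\mu(H)$ is the largest size of a co-matching.

Assume that $\mathcal K$ is a non-empty antichain. Let $\chi$ be a colouring of $P$ that uses exactly $c\ge2$ colours. Let $\Gamma$ be the digraph on $\{0,\dots,c\}\times\mathbb Z_4$ with an arc from $(i,t)$ to $(j,t+1)$ whenever $i\ne j$. All its in-degrees and out-degrees equal $c$. It has no pair of opposite arcs, and its underlying graph is bipartite. For each vertex $u$, fix a bijection between the colours and the arcs leaving $u$.

The *lift* $H'$ of $(H,\chi)$ has variables $P'=V(\Gamma)\times P$. We say that $(u,p)$ *lies on* the arc leaving $u$ that corresponds to $\chi(p)$. Every arc carries at least one variable. Let $\mathrm{In}(u)$ be the set of variables lying on the arcs entering $u$. The clauses of $H'$ are the complements of the sets
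$$K_u=\mathrm{In}(u)\cup(\{u\}\times K),\qquad u\in V(\Gamma),\ K\in\mathcal K.$$
We say that $K_u$ is *based at* $u$. All its elements lie on arcs incident with $u$.

**Lemma 8.** *The sets $K_u$ form an antichain. If $H$ is $r$-robust, then $H'$ is $(r+1)$-robust.*

*Proof.* The set $\mathrm{In}(u)$ has elements on two arcs whose only common end is $u$. Therefore
$$\mathrm{In}(u)\subseteq K_w\quad\text{if and only if}\quad w=u.\tag{2}$$
As $\mathcal K$ is an antichain, the first statement follows. In particular, all the clauses of $H'$ are minimal.

Any two variables lie on arcs having at most four ends in total, and $\Gamma$ has at least twelve vertices. A set based at any other vertex avoids both variables, so they occur together in a clause. No clause is empty, so $H'$ is indecomposable by Lemma 1.

Every variable belongs to some $\mathrm{In}(u)$. Let $\kappa$ set $\mathrm{In}(u)$ to $1$, leave $\{u\}\times P$ unassigned, and set all other variables to $0$. By (2), the clauses not satisfied by $\kappa$ are exactly the complements of the sets based at $u$. Hence $H'[\kappa]$ is a copy of $H$. ∎

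**Lemma 9.** *Let $b\ge1$. Suppose that every co-matching of $H$ whose variables all have the same colour has size at most $b$. Then $\mu(H')\le\max(\mu(H),b+1)$.*

*Proof.* Consider a co-matching of $H'$ of size $m\ge3$, whose sets are based at $u_1,\dots,u_m$. Its $i$-th variable lies on an arc incident with every $u_j$, $j\ne i$. Three distinct vertices among the $u_j$ would therefore be pairwise adjacent, which is impossible. So at most two vertices occur.

Suppose that $u$ occurs at least twice, and let $u_i=u$. The $i$-th variable belongs to one set based at $u$ and not to another, so it is in $\{u\}\times P$. Thus the indices $i$ with $u_i=u$ give a co-matching of $H$. If no other vertex occurs, then $m\le\mu(H)$.

If a second vertex $w$ occurs, all these variables belong to a set based at $w$, so they lie on an arc from $u$ to $w$. They then have the same colour, so $u$ occurs at most $b$ times. There is no arc from $w$ to $u$, so the same argument shows that $w$ occurs only once. Hence $m\le b+1$. ∎

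**Lemma 10.** *For every $r\ge2$, there is an $r$-robust monotone CNF-formula $H$ with $\mu(H)\le2$ and $\log\|H\|=O(2^r)$. There is also one with $\mu(H)\le3$ and $\log\|H\|=O(r\log r)$.*

*Proof.* Start from the $0$-robust formula $p_1\vee p_2$, with two different colours, and lift it $r$ times. The result is $r$-robust by Lemma 8. Let $n_j$ be the number of variables after $j$ lifts. There are never more clauses than variables. The two formulas differ in how we colour after each lift.

For the first, give every variable its own colour. Lemma 9 applies with $b=1$, so $\mu\le2$ throughout. We have $n_{j+1}=4(n_j+1)n_j$, hence $8n_{j+1}\le(8n_j)^2$ and $\log n_r=O(2^r)$.

For the second, colour each variable of the lift by the first coordinate of the head of its arc. The number of colours goes from $c$ to $c+1$, so $n_r=4^r(r+2)!$. We show by induction that the traces of the sets on each colour class are *laminar*, that is, pairwise nested or disjoint. This is clear at the start. Consider the new colour $i$.

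- If the first coordinate of $u$ is $i$, the trace of $K_u$ is $\mathrm{In}(u)$.
- Otherwise, exactly one arc leaving $u$ carries the new colour $i$. The trace of $K_u$ lies on this arc, and it is a copy of the trace of $K$ on an old colour class.

The sets $\mathrm{In}(u)$ are pairwise disjoint, and each trace of the second kind is contained in one of them. Two traces of the second kind are disjoint if they lie on different arcs. If they lie on the same arc, they are nested or disjoint by induction.

In a co-matching of size $3$, the first two sets intersect and are incomparable. Laminarity thus excludes such a co-matching within a colour class. Lemma 9 applies with $b=2$, so $\mu\le3$ throughout. ∎

To obtain the factor $k$ in the exponent, we combine several copies. Let $j\ge2$, and let $g_1,\dots,g_j$ be monotone functions on disjoint sets of variables. Let $\Phi(g_1,\dots,g_j)$ be true when at most one $g_i$ is false.

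**Lemma 11.** *If each $g_i$ is $r_i$-robust, then $\Phi(g_1,\dots,g_j)$ is $m$-robust for every $0\le m\le\sum_ir_i-\max_ir_i$.*

*Proof.* The minimal clauses of $\Phi$ are the unions of two minimal clauses of different $g_i$. Any two variables of different $g_i$ occur together in one of them. Every partition into two non-empty sets separates two such variables, so $\Phi$ is indecomposable.

We continue by induction on $m$. Let $m\ge1$, and let $p$ be a variable of $g_i$. If $r_i\ge1$, use the assignment given by the robustness of $g_i$. It lowers $\sum r_i-\max r_i$ by at most one. If $r_i=0$, then at least two of the other parameters are positive. Set all the variables of $g_i$ to $1$. The result is $\Phi$ of the other functions, and $\sum r_i-\max r_i$ is unchanged. ∎

*Proof (of Theorem 3).* Let $H$ be the first formula of Lemma 10, and let $\ell=2^r$. By Lemma 6, $F(H,r,\ell)$ has MIM-width at most $3$. By (1), $\log N=\Theta(2^r)$. Theorem 7 gives the lower bound $2^{r\ell}=N^{\Omega(\log\log N)}$.

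Now fix $k\ge4$. Let $r\ge2^k$ and $\ell=\lceil r\log r\rceil$, and let $H$ be the second formula of Lemma 10. If $k\le6$, put $H^*=H$ and $r^*=r$.

If $k\ge7$, take $j=\lfloor(k-1)/3\rfloor$ disjoint copies of $H$, and let $H^*$ consist of all the unions of two clauses from different copies. This formula computes $\Phi$ of the copies, so it is $r^*$-robust for $r^*=(j-1)r$. In an induced matching of $H^*$, the variables from any one copy give an induced matching of $H$. Hence $\mu(H^*)\le3j$.

In both cases $r^*=\Theta(kr)$, and $F(H^*,r^*,\ell)$ has MIM-width at most $k$. Since $k\le\log r$, (1) gives $\log N=\Theta(r\log r)$, with constants independent of $k$. By Theorem 7, every decDNNF for this formula has size at least
$$2^{r^*\ell}=N^{\Omega(kr)}=N^{\Omega(k\log N/\log\log N)}.\qquad∎$$

## 4 Upper bounds for decDNNF

We now show that no superpolynomial lower bound holds for bounded clique-width, and that Theorem 3 is nearly optimal for fixed $k\ge4$. Throughout this section, $F$ has size $N$ and $k\ge1$.

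**Theorem 12.** *If $F$ has rank-width at most $k$, and in particular if it has clique-width at most $k$, then exhaustive DPLL with the branching rule of Section 4.2 constructs a decDNNF for $F$ in time $N^{O(k)}$. This includes the time needed to find a decomposition.*

**Theorem 13.** *If $F$ has MIM-width at most $k$, then it has a decDNNF of size $N^{O(k^2\log N)}$.*

### 4.1 A preliminary observation

A clause that is not yet satisfied records the values of all its assigned variables. Capelli [8] used this for $\beta$-acyclic formulas. Both proofs below describe the state of the algorithm by a short list of such clauses.

Let $R$ be a set of vertices of the incidence graph, and let $\tau$ be a partial assignment. Let $F_R(\tau)$ consist of the clauses of $F[\tau]$ that belong to $R$ and have no unassigned variable outside $R$.

**Lemma 14.** *Given $F$ and $R$, the formula $F_R(\tau)$ is determined by $\tau|_R$ and a list of at most $\mathrm{mim}(R)$ clauses.*

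*Proof.* Let $U$ be the union of the sets $\mathrm{var}(C)\setminus R$ over the clauses $C$ of $F_R(\tau)$. By Lemma 2, at most $\mathrm{mim}(R)$ of these clauses cover $U$. They determine $U$. They also determine $\tau|_U$, since all their literals on $U$ are false. A clause $C\in R$ appears in $F_R(\tau)$ exactly when $\mathrm{var}(C)\subseteq R\cup U$ and $\tau|_{R\cup U}$ does not satisfy $C$. Its remaining literals are then known as well. ∎

### 4.2 Bounded rank-width

Fix a branch decomposition $T$ and an arbitrary order $<$ on the variables. Let $G$ be a component on which DPLL has to branch. Let $t(G)$ be the lowest node $t$ of $T$ such that $V_t$ contains all the clauses and all the remaining variables of $G$. Since $G$ is connected and has at least two vertices, some edge of $G$ joins the two subtrees of $t(G)$.

**Branching rule.** Select the smallest variable incident with an edge of $G$ that joins the two subtrees of $t(G)$.

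*Proof (of Theorem 12).* Compute $T$ of rank-width $w\le3k+1$ by [12]. Consider a moment at which the algorithm branches on a component $G$, and let $\tau$ be the assignment made along the current branch of the recursion. Put $t=t(G)$. Then $G$ is a component of $F[\tau]$, and hence of $F_{V_t}(\tau)$.

Let $s$ be a child of $t$. We show that, given $s$, there are at most $(2N+1)^w$ possibilities for $\tau|_{V_s}$.

Let $x\in V_s$ be assigned by $\tau$. It was selected for an earlier component $G'$ containing all the vertices of $G$. Thus $t(G')$ is $t$ or an ancestor of $t$, and $V_s$ lies within one of the two subtrees of $t(G')$. By the rule, $x$ occurs in a clause $C_x$ of $G'$ that lies in the other subtree. In particular, $C_x\notin V_s$. Define
$$I(x)=\{y\in\mathrm{var}(C_x)\cap V_s:y\le x\}.$$
Every $y\ne x$ in $I(x)$ was already assigned when $x$ was selected, since otherwise the rule would have preferred $y$ to $x$. The value of $y$ falsifies its literal in $C_x$, since $C_x$ was not satisfied. So the triple $(x,C_x,\tau(x))$ determines $I(x)$ and $\tau|_{I(x)}$. There are at most $2N$ such triples.

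The union of the sets $I(x)$ is the set of assigned variables of $V_s$. Choose a minimal subfamily $I(x_1),\dots,I(x_m)$ with the same union. Each $I(x_i)$ has an element $y_i$ that belongs to no other member. Number the sets so that $y_1<\dots<y_m$.

For $i<j$, we have $y_i<y_j\le x_j$ and $y_i\notin I(x_j)$. Therefore $y_i\notin\mathrm{var}(C_{x_j})$. The rows $y_i$ and the columns $C_{x_j}$ thus form a triangular submatrix of the cut of $V_s$, with ones on its diagonal. It follows that $m\le w$, which gives the announced bound.

The component $G$ is now determined by $t$, the restrictions of $\tau$ to the two subtrees of $t$, the at most $w$ clauses of Lemma 14, and one clause identifying $G$ among the components of $F_{V_t}(\tau)$. The tree $T$ has fewer than $4N$ nodes. So at most $4N^2(2N+1)^{3w}$ components are ever cached. ∎

### 4.3 Bounded MIM-width

A cut without large induced matchings may have large triangular submatrices, so we need another branching strategy. It will *mark* a few variables, and the cuts will be chosen to spread the marks evenly. This balancing is modelled on the treewidth approximation of Robertson and Seymour [17].

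Fix $T$ of MIM-width at most $k$, order its leaves from left to right, and put $M=\lceil k\ln N\rceil+1$. A *region* $S$ is a non-empty connected set of nodes of $T$. Let $V(S)$ be the set of leaves of $T$ in $S$. The *boundary edges* of $S$ are the edges of $T$ with exactly one end in $S$. The *weight* of $S$ is $M$ times its number of boundary edges, plus the number of marked variables in $V(S)$.

**The procedure.** A call receives a region $S$, the current assignment $\tau$ and the current marks. It returns a circuit for $F_{V(S)}(\tau)$. We maintain two invariants:

- the weight of $S$ is at most $9M$;
- no clause of $F[\tau]$ in $V(S)$ has an unassigned variable outside $V(S)$.

Initially $S=T$, and nothing is assigned or marked. If $S$ is a single node, the formula has no variable and we return a sink.

Otherwise, we delete an edge of $S$ so that each of the two resulting regions $S_1,S_2$ inherits weight at most $7M$. To find this edge, charge each boundary edge to its end in $S$, so that every node weighs at most $3M$. Let $\omega\le9M$ be the total weight. Take a node whose removal leaves components of weight at most $\omega/2$, and cut off the heaviest of these at most three components. What remains weighs at most $\omega-(\omega-3M)/3\le7M$.

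We then separate the two parts by branching. We do this first for $(A,B)=(V(S_1),V(S_2))$, and then with the roles exchanged. Call a clause *active* if it lies in $B$, is not satisfied, and has an unassigned variable in $A$. While there are active clauses, we perform the following *round*.

1. Let $\mathcal L$ be the set of clauses active at the start of the round. Choose $C\in\mathcal L$ such that every variable of $W=\mathrm{var}(C)\cap A$, assigned or not, occurs in at least $|\mathcal L|/k$ clauses of $\mathcal L$.
2. Branch on the unassigned variables of $W$ from left to right. As soon as at least $|\mathcal L|/k$ clauses of $\mathcal L$ are satisfied, mark the variable just assigned and end the round. If this never happens, the round ends without a mark once all of $W$ is assigned.

The clause in step 1 exists. Otherwise, each clause of $\mathcal L$ would contain a variable of $A$ occurring in fewer than $|\mathcal L|/k$ clauses of $\mathcal L$. By Lemma 2, at most $k$ such variables would meet all the clauses of $\mathcal L$, which is impossible.

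Each round assigns a variable, and an inactive clause never becomes active again. A round with a mark multiplies the number of active clauses by at most $1-1/k$. So on each branch at most $M$ marks are added in $A$.

When both sides are done, we create an $\wedge$-node above the recursive calls on $S_1$ and $S_2$. The second invariant holds for both regions, so this node is decomposable. Each region has gained one boundary edge and at most $M$ marks, so its weight is at most $9M$. The procedure therefore constructs a decDNNF for $F$.

**Lemma 15.** *For every region $S$, the restriction $\tau|_{V(S)}$ takes at most $N^{O(kM)}$ values over all the calls on $S$.*

*Proof.* Define the *piece* of a round to be $W$ if the round has no mark, and $\{y\in W:y<x\}$ if it marks $x$. Every assigned variable is marked or belongs to a piece.

Consider the end of the round if it has no mark, and the moment just before $x$ is assigned otherwise. At this moment the whole piece is assigned, and fewer than $|\mathcal L|/k$ clauses of $\mathcal L$ are satisfied. So every variable of the piece occurs in a clause of $\mathcal L$ that is not satisfied. By Lemma 2, at most $k$ such clauses determine the values on the piece.

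Now consider a call on $S$ and put $R=V(S)$. If a piece on the branch leading to this call meets $R$, then its round had $R\subseteq A$ and $C\notin R$. The intersection of the piece with $R$, together with its values, is described by $C$, the mark if there is one, and at most $k$ further clauses. We show that $O(M)$ pieces suffice to cover what all the pieces cover in $R$.

Keep the pieces whose mark is in $R$. There are at most $9M$ of them. The region $S$ has at most nine boundary edges, which has two consequences. First, $R$ is a union of at most ten intervals of leaves. Second, the complement of $R$ is a union of at most nine sides of cuts of $T$, so $\mathrm{mim}(R)\le9k$.

Let $J$ be one of these intervals. A piece without a mark in $R$ either misses $J$, or meets it in exactly $\mathrm{var}(C)\cap J$. By Lemma 2, at most $9k$ of these pieces have the same union on $J$ as all of them together.

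Thus $\tau|_R$ is described by at most $9M+90k=O(M)$ pieces, and by the marks in $R$ with their values. This is a list of $O(kM)$ items, each with $O(N)$ possible values. ∎

*Proof (of Theorem 13).* Break all ties in a fixed way. The behaviour of a call then depends only on $S$, the marks in $V(S)$ and the formula $F_{V(S)}(\tau)$. We merge the calls for which these agree.

There are $N^{O(1)}$ regions with at most nine boundary edges, and $N^{O(M)}$ sets of at most $9M$ marks. By Lemmas 14 and 15, $N^{O(kM)}$ calls remain.

Within one call, different leaves of the decision tree give different pairs $(\tau|_{V(S_1)},\tau|_{V(S_2)})$. By Lemma 15, this tree has $N^{O(kM)}$ leaves. The total size is $N^{O(kM)}=N^{O(k^2\log N)}$. ∎

## 5 Lower bound for structured decDNNF and $\wedge_d$-OBDD

In Theorem 12, the order in which variables are tested depends on earlier decisions. The last theorem shows that no fixed order, and no vtree, can achieve the same bound.

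**Theorem 16.** *There is an infinite family of CNF-formulas of rank-width at most $3$, with $n$ variables and size $O(n^2)$, for which every $\wedge_d$-OBDD and every structured decDNNF has size $2^{\Omega(n)}$.*

### 5.1 Instances

We use bipartite expanders [9]. There are constants $d,\varepsilon>0$ and arbitrarily large bipartite graphs, with $n$ vertices and degree at most $d$, in which at least $\varepsilon n$ edges leave every set of between $n/3$ and $2n/3$ vertices. Let $X$ and $Y$ be the sides of such a graph. For every edge $\{x,y\}$ with $x\in X$ and $y\in Y$, the formula $F$ has the two clauses
$$x\vee\neg y\vee\bigvee_{y'\in Y\setminus\{y\}}y'\qquad\text{and}\qquad y\vee\neg x\vee\bigvee_{x'\in X\setminus\{x\}}x'.$$
We say that $x$ *owns* the first clause and $y$ owns the second. The size of $F$ is $O(n^2)$.

List the variables of $X$, each followed by the clauses it owns. Take the binary tree whose internal nodes correspond to the prefixes of this list. Do the same for $Y$, and join the two trees under a root. The cut of a prefix has at most three distinct rows: one for its clauses, one for its last variable, and one for its other variables. Hence $F$ has rank-width at most $3$.

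### 5.2 Lower bound

*Proof (of Theorem 16).* Let $Z$ compute $F$. If $Z$ is an $\wedge_d$-OBDD, let $B$ consist of the last $\lceil n/2\rceil$ variables of its order. If $Z$ is structured, let $B$ be the set of leaves below a vtree node $t$ chosen so that $n/3\le|B|\le2n/3$.

At least $\varepsilon n$ edges of the expander leave $B$. Since its degree is bounded, we can greedily choose $\Omega(n)$ of them that form an induced matching. Keeping at least half of these, and exchanging $X$ and $Y$ if necessary, we obtain an induced matching $x_1y_1,\dots,x_my_m$ with $m=\Omega(n)$, $x_i\in X\setminus B$ and $y_i\in Y\cap B$. Put $A=\{y_1,\dots,y_m\}$.

For a non-empty set $I\subseteq\{1,\dots,m-2\}$, define $\sigma_I$ as follows. It sets $x_i$ to $0$ for $i\in I$, all the other variables of $X$ to $1$, and all the variables of $Y\setminus A$ to $0$.

At least two variables of $X$ are true, so all the clauses owned by variables of $Y$ are satisfied. Since the matching is induced, the only clauses that remain are those owned by $x_i$ for the edge $x_iy_i$, with $i\in I$. Thus $F[\sigma_I]$ is false exactly on the assignments of $A$ whose only true variable is some $y_i$ with $i\in I$. Flipping any variable of such an assignment gives a model. By Lemma 1, $F[\sigma_I]$ is indecomposable.

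By Lemma 5, there is a node $\alpha=\alpha_I$ that tests a variable $y\in A$, with $A\subseteq\mathrm{var}(Z_\alpha)$ and $Z_\alpha[\sigma_I]=F[\sigma_I]$. We claim that $\mathrm{var}(Z_\alpha)\subseteq B$. For an $\wedge_d$-OBDD, this holds because all the other variables of $Z_\alpha$ come after $y$. For a structured decDNNF, some vtree node separates $y$ from the other variables of $Z_\alpha$, which include another $y'\in A$. This node is the lowest common ancestor of $y$ and $y'$, so it lies in the subtree of $t$. The claim follows.

All the assignments $\sigma_I$ agree on $B\setminus A$. Hence $\alpha_I$ determines $F[\sigma_I]$, and therefore $I$. So $Z$ has at least $2^{m-2}-1$ nodes. ∎

## 6 Future research

Exhaustive DPLL can be made polynomial on formulas of bounded clique-width, but not on formulas of MIM-width at most $3$. A graph of MIM-width $1$ has no induced cycle of length at least six [21]. Formulas of MIM-width $1$ are therefore $\beta$-acyclic, and they have polynomial size decDNNF by [8]. The only value for which the existence of polynomial size decDNNF remains undecided is $2$.

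For fixed MIM-width $k\ge4$, a factor $\log\log N$ separates the exponents of Theorems 3 and 13, and we do not know which one is right. It would also be interesting to know whether the branching heuristics of existing solvers, which do not compute a decomposition of small rank-width, can achieve the bound of Theorem 12.
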